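# The Exact Price of Local Differential Privacy in Multi-Sensor Fusion Estimation With Intrinsic Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy multi-sensor fusion estimation (MSFE) must lose when the messages of different sensors are required to be indistinguishable in the sense of local differential privacy (LDP). Yan, Chen and Huang meet this requirement with the intrinsic estimation errors when the sensors are similar, and with injected Gaussian noise otherwise. The loss caused by Gaussian injection is unbounded as the sensors become dissimilar. It is shown here that a scalar system needs no injected noise: reducing each normalized local estimate modulo a suitable period gives pure $\varepsilon$-LDP for arbitrary variances. In a large network of independent sensors, this multiplies the mean square error by $1/\kappa(\varepsilon)$, where $\kappa$ is the Fisher information of an explicit wrapped Gaussian. For every $\varepsilon>0$, no non-interactive mechanism has a smaller worst-case factor. The proof rests on a sharp inequality for Gaussian mixtures whose extremal function is a Jacobi theta function. Since $\kappa(\varepsilon)\sim\frac14\varepsilon^2\ln(1/\varepsilon)$ as $\varepsilon\to0$, intrinsic randomness gains an unbounded factor over classical LDP. In dimension $n$, the optimal factor is asymptotic to $n/\kappa(\varepsilon)$ as $\varepsilon\to0$ and to $\max\{1,n/(2\varepsilon)\}$ as $\varepsilon\to\infty$.

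## 1. Introduction

In distributed MSFE, sensors send local state estimates (LSEs) to a fusion center (FC) over links that may be overheard. Differential privacy limits what an eavesdropper can learn from such messages, and it has been used in filtering since the work of Le Ny and Pappas [2]. Recent studies treat real-time private fusion [3] and the privacy supplied by communication noise [4].

Yan, Chen and Huang [1] introduced a local version for MSFE, in which the message distributions of any two sensors must be close at the same state. These distributions include the estimation errors, so the randomness of the system counts towards privacy. The requirement is a case of profile-based or distribution privacy [5, 6], and the use of randomness already present in data goes back at least to [7].

Classical LDP instead compares any two realized inputs. Its cost in Fisher information is of order $\varepsilon^2$ for small budgets [8, 9]. For a Gaussian mean and $\varepsilon\le1.04$, Kalinin and Steinberger [10, Theorem 1] proved that the largest fraction of information that can be retained is
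$$\tfrac2\pi\tanh^2(\varepsilon/2).\tag{1}$$

However, these results do not give the cost of the requirement in [1]. That paper provides sufficient conditions for Gaussian messages, while (1) concerns a stronger requirement that takes no credit for intrinsic randomness. This paper therefore asks: *over all mechanisms, what is the smallest loss of fusion accuracy that can be guaranteed for every collection of sensors?* The contributions are as follows.

1. For scalar systems, a deterministic modulo mechanism and a fusion estimator are given. They achieve pure LDP with a loss factor $1/\kappa(\varepsilon)$ that does not depend on the sensors.
2. This factor is proved to be exactly optimal for every $\varepsilon>0$. It is also the exact cost of hiding the state itself.
3. For vector systems, the optimal factor is found, with its leading constant, for both small and large budgets.

Several tools come from earlier work. The near-uniformity of a Gaussian modulo a lattice underlies the smoothing parameter [11] and the flatness factor [12]. Periodic encodings have been used for private embeddings [13] and for locally private Gaussian estimation [14]. The slope comparison in Section 4 adapts Kolmogorov's method for derivative inequalities and its one-sided form due to Hörmander [15]. To our knowledge, the extremal inequality (Lemma 4.3) and the resulting optimality theorems are new.

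Section 2 formulates the problem. Section 3 constructs the mechanisms, and Section 4 proves their optimality. Section 5 evaluates the formulas, and Section 6 concludes.

**Notations.** The density of $\mathcal N(0,tI)$ is $\varphi_t$, and $\varphi=\varphi_1$. The symbol $\xi$ denotes a standard Gaussian vector, and $|\cdot|$ the Euclidean norm. The average over $Q_T=[-T,T]^n$ is $\langle\cdot\rangle_T$. The class $\mathcal M_n$ consists of the everywhere finite functions $\varphi*m$, where $m$ is a nonnegative measure on $\mathbb R^n$, possibly of infinite mass. Such functions are real analytic, and are either positive or identically zero. The ratio $|\nabla f|^2/f$ is read as $0$ when $f\equiv0$.

## 2. Problem Formulation

Fix a time instant, and let the unknown state $x$ lie in a bounded box, normalized to $Q_1$. A *configuration* is a finite list of positive definite matrices $P_1,\dots,P_L$. The network has $N$ sensors of each of these $L$ types. Sensor $a$ holds an LSE
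$$Y_a\sim\mathcal N(x,P_a),$$
which is the distribution used in the privacy analysis of [1]. The LSEs are assumed independent given $x$.

Sensor $a$ sends $Z_a=M_a(Y_a)$. The mechanisms $M_a$ are arbitrary Markov kernels into a common standard Borel space. They may depend on the sensor, the configuration and $N$. They use independent randomness and receive no feedback. As in [1], the FC knows the origin of each message. Let $\mu_{a,x}$ be the distribution of $Z_a$.

**Definition 2.1 ($(\varepsilon,\delta)$-LDP).** The mechanisms preserve $(\varepsilon,\delta)$-LDP if, for all sensors $a,b$, all $x\in Q_1$ and all events $S$,
$$\mu_{a,x}(S)\le e^\varepsilon\mu_{b,x}(S)+\delta.\tag{2}$$

This is the metric of [1] as it is evaluated in the theorems there, with probabilities that include the estimation errors.

Without privacy, the minimum variance fusion estimate has mean square error $D/N$, where $D=\operatorname{tr}\{(\sum_iP_i^{-1})^{-1}\}$. Let $R_N$ be the infimum of $\sup_{x\in Q_1}\mathbb E_x|\hat x_f-x|^2$ over all mechanisms satisfying (2) and all fusion estimators $\hat x_f$.

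**Definition 2.2 (Price of LDP).** The price of LDP in dimension $n$ is
$$\Pi_n(\varepsilon,\delta)=\sup_{L,\,P_1,\dots,P_L}\ \limsup_{N\to\infty}\frac{NR_N}{D}.$$
We write $\Pi_n(\varepsilon)=\Pi_n(\varepsilon,0)$.

Some standard facts will be needed. Let $p_a(x,z)$ be the density of $\mu_{a,x}$ with respect to $\nu=\sum_a\mu_{a,0}$, and let $J_a(x)$ be its Fisher information matrix. The score is $\mathbb E_x[P_a^{-1}(Y_a-x)\mid Z_a]$, so $J_a\le P_a^{-1}$. If $P_a=\sigma^2I$, then
$$p_a(x,z)=p_a(0,z)\,\mathbb E_0\big[e^{(x^{\mathrm T}Y_a-|x|^2/2)/\sigma^2}\mid Z_a=z\big].$$
Hence, for almost every $z$ and every $x$,
$$t\mapsto p_a(x+\sigma t,z)\quad\text{belongs to }\mathcal M_n.\tag{3}$$
Finally, fix a probability density $\pi$ supported in $Q_1$ with $\sqrt\pi$ smooth on $\mathbb R^n$. The van Trees inequality [16] states that every estimator satisfies
$$\sup_{x\in Q_1}\mathbb E_x|\hat x_f-x|^2\ge\frac{n^2}{\sum_a\int\pi\operatorname{tr}J_a+\int|\nabla\pi|^2/\pi}.\tag{4}$$

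**Remark 2.1.** Additive Gaussian mechanisms have infinite price for every $\varepsilon$ and every $\delta<1$. Suppose that $Z_a\sim\mathcal N(x,S_a)$ with $S_a\ge P_a$. For a unit vector $v$, put $s_a=v^{\mathrm T}S_av$, and choose $r$ with $\mathbb P(|\xi_1|\le r)=(1+\delta)/2$. Applying (2) to $\{|v^{\mathrm T}(z-x)|\le r\sqrt{s_a}\}$ gives
$$(1-\delta)/2\le e^\varepsilon r\sqrt{s_a/s_b}.$$
Thus $S_a\ge cS_b$ for some $c=c(\varepsilon,\delta)>0$. For $P_1=\sigma^2I$ and $P_2=I$, (4) bounds the error below by $(1-o(1))cn/(2N)$. In contrast, $D\le n\sigma^2$ can be arbitrarily small.

## 3. Modulo Mechanism for LDP

For a period $\Delta>0$, put $\omega=2\pi/\Delta$ and $q=e^{-\omega^2/2}$. A standard Gaussian reduced modulo $\Delta$ has density
$$\theta(x)=\sum_{j\in\mathbb Z}\varphi(x-j\Delta)=\frac1\Delta\Big(1+2\sum_{j\ge1}q^{j^2}\cos j\omega x\Big).\tag{5}$$
By Jacobi's product formula [17, Chapter 21],
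$$\theta(x)=\text{const}\cdot\prod_{j\ge1}\big(1+2q^{2j-1}\cos\omega x+q^{4j-2}\big).\tag{6}$$
Therefore $\max\theta/\min\theta=e^\varepsilon$ exactly when
$$\varepsilon=4\sum_{j\ge1}\operatorname{artanh}q^{2j-1}.\tag{7}$$
The right side increases from $0$ to $\infty$ on $0<q<1$. From now on, $q$, $\omega$ and $\Delta$ are determined from $\varepsilon$ by (7).

**Definition 3.1 (Retained Information).** Define
$$\kappa=\kappa(\varepsilon)=\int_0^\Delta\frac{\theta'^2}{\theta},\qquad\Theta=\ln\frac{\theta}{\min\theta},\qquad u_*=\max\Theta'.$$

**Lemma 3.1 (Wrapped Gaussian).** *On $(-\Delta/2,0)$, $\Theta'$ is positive and $\Theta''$ is strictly decreasing. Moreover,*
$$\kappa(\varepsilon)=4\ln\frac1q\ \sum_{j\ge1}(-1)^{j-1}\frac{j\,q^{j(j+1)}}{1-q^{2j}}.\tag{8}$$
*One has $\kappa\sim\frac14\varepsilon^2\ln(1/\varepsilon)$ as $\varepsilon\to0$, and $\kappa\to1$ as $\varepsilon\to\infty$.*

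**Proof.** Positivity of $\Theta'$ follows from (6). The function $\Theta''$ is even and elliptic, with periods $\Delta$ and $\mathrm i\omega$ and one double pole per cell [17]. It therefore takes each value twice per cell. Equal values at distinct $x_1,x_2\in(-\Delta/2,0)$ would give four solutions $\pm x_1,\pm x_2$. Thus $\Theta''$ is strictly monotone there, and it decreases because $\Theta''(-\Delta/2)\ge0\ge\Theta''(0)$.

Taking logarithms in (6) gives
$$\Theta(x)=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j-1}q^j}{j(1-q^{2j})}\cos j\omega x.\tag{9}$$
Substituting (5) and (9) into $\kappa=-\int_0^\Delta\theta\,\Theta''$ proves (8). The first limit follows from $\varepsilon=4q+O(q^3)$.

For any lattice $\Gamma\subset\mathbb R^d$, the score of a Gaussian reduced modulo $\Gamma$ is $S=\mathbb E[\xi\mid\xi\bmod\Gamma]$. Let $\mathcal B$ be the event that $\xi$ is not the unique shortest vector of $\xi+\Gamma$. Estimating $\xi$ by a shortest vector shows that
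$$\mathbb E|S|^2=d-\mathbb E|\xi-S|^2\ge d-4\,\mathbb E\big[|\xi|^2\mathbf 1_{\mathcal B}\big].\tag{10}$$
For $\Gamma=\Delta\mathbb Z$ and $\Delta\to\infty$, this gives $\kappa\to1$. ∎

A modulo operation makes the state ambiguous. The next lemma removes the ambiguity with a vanishing fraction of the sensors, and then applies the classical one-step likelihood correction.

**Lemma 3.2 (Fusion Estimator).** *Let $\Gamma\subset\mathbb R^d$ be a lattice, with $d\le n$, and let $V\in\mathbb R^d/\Gamma$ be random and independent of $\xi$. Suppose that $\xi+V\bmod\Gamma$ has a smooth nonconstant density $g$ with respect to the uniform distribution, and that $\max g\le e^\varepsilon\min g$. Let $\tau$ be the trace of its location Fisher information. Then, for every configuration, there are $(\varepsilon,0)$-LDP mechanisms and an estimator with*
$$\sup_{x\in Q_1}\mathbb E_x|\hat x_f-x|^2=\Big(\frac n\tau+o(1)\Big)\frac DN.$$
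*If $d=1$ and $V=0$, all the mechanisms are deterministic.*

**Proof.** Every message will have a density with values in $[\min g,\max g]$, for every $x\in\mathbb R^n$. This implies (2).

First reserve $2n$ groups of $\lceil N^{3/4}\rceil$ sensors of the first type, two groups for each coordinate $k$. Identify $\mathbb R^d/\Gamma$ with $(\mathbb R/2\pi\mathbb Z)^d$. The two groups send $wY_a^{(k)}$ and $(w+1)Y_a^{(k)}$ modulo $2\pi$, respectively, as their first angle. Any other angles are uniform. These densities tend uniformly to $1$ as $w\to\infty$. Since $\min g<1<\max g$, a large fixed $w$ meets the requirement.

Averaging the complex exponentials of the first angles, and dividing by known constants, gives bounded unbiased estimates $A_0$ and $A_1$ of $e^{\mathrm iwx^{(k)}}$ and $e^{\mathrm i(w+1)x^{(k)}}$. Clip $\operatorname{Im}(A_1\overline{A_0})$ to $[-\sin1,\sin1]$ and apply $\arcsin$. The resulting preliminary estimate $\tilde x$ satisfies $\mathbb E_x|\tilde x-x|^4=O(N^{-3/2})$, uniformly on $Q_1$.

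Every remaining sensor sends
$$Z_a=H_aY_a+V_a\bmod\Gamma,\qquad H_a=B_aP_a^{-1/2}.$$
Here the $V_a$ are independent copies of $V$, and $B_a$ consists of the first $d$ rows of a signed permutation matrix. Within each type, all signed permutations are used in turn.

Let $I_g$ be the information matrix of $g$. The average of $B^{\mathrm T}I_gB$ over signed permutations is $(\tau/n)I$. Hence the total information of these sensors is independent of $x$ and equals
$$J=\sum_aH_a^{\mathrm T}I_gH_a=N\frac\tau n\sum_iP_i^{-1}+o(N).$$
With $s_a(z,x)=\nabla_x\ln g(z-H_ax)$, define
$$\hat x_f=\tilde x+J^{-1}\sum_as_a(Z_a,\tilde x).\tag{11}$$
The scores and their derivatives are bounded, so Taylor expansion gives
$$\mathbb E_xs_a(Z_a,x')=-J_a(x'-x)+O(|x'-x|^2),\qquad\operatorname{Cov}_xs_a(Z_a,x')=J_a+O(|x'-x|).$$
Conditionally on $\tilde x$, the estimator (11) has bias $O(|\tilde x-x|^2)$ and covariance $J^{-1}+O(|\tilde x-x|/N)$. Its mean square error is therefore $\operatorname{tr}J^{-1}+o(1/N)$, uniformly in $x$. ∎

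**Theorem 3.1 (One-Dimensional Modulo Mechanism).** *Let $n=1$. For every $\varepsilon>0$ and all variances, the deterministic mechanism*
$$Z_a=Y_a/\sqrt{P_a}\ \bmod\Delta\tag{12}$$
*preserves $(\varepsilon,0)$-LDP. When $o(N)$ sensors are reassigned as in Lemma 3.2, privacy is preserved and the fusion error is $(1/\kappa(\varepsilon)+o(1))D/N$.*

**Proof.** The density of (12) is $\theta(z-x/\sqrt{P_a})$, which lies in $[\min\theta,e^\varepsilon\min\theta]$. Apply Lemma 3.2 with $\Gamma=\Delta\mathbb Z$, $V=0$ and $\tau=\kappa$. ∎

**Corollary 3.1 (High-Dimensional Modulo Mechanism).** *For all $n$ and $\varepsilon>0$,*
$$\Pi_n(\varepsilon)\le\min\{n/\kappa(\varepsilon),\ 1/\kappa(\varepsilon/n)\}.$$
*As $\varepsilon\to\infty$, one has $\Pi_n(\varepsilon)\le(1+o(1))\max\{1,n/(2\varepsilon)\}$, uniformly in $n$.*

**Proof.** For the two explicit bounds, apply Lemma 3.2 to one circle with budget $\varepsilon$, and to a product of $n$ circles with budget $\varepsilon/n$ each.

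The last claim uses the averaging argument of lattice coding [18]. Fix $0<\alpha<1$, and put $r^2=(1+\alpha)d$ and $v=(2\pi e^{1+\alpha})^{d/2}$. For $d\ge2$ and nonnegative integrable $h$, Siegel's theorem [19] states that the mean of $\sum_{\gamma\in\Gamma\setminus0}h(\gamma)$ over lattices of covolume $v$ is $v^{-1}\int h$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Thus some lattice of covolume $v$ satisfies
$$\sum_{\gamma\ne0}\Big[e^{-|\gamma|^2/2}+\mathbb P(|\xi-\gamma|\le r)\Big]\le e^{-(1+\alpha)d/2}+\big((1+\alpha)e^{-\alpha}\big)^{d/2}.$$
As $d\to\infty$, the right side and $\mathbb P(|\xi|>r)$ both tend to zero. Hence $\mathbb P(\mathcal B)\to0$, and (10) gives $\mathbb E|S|^2=(1-o(1))d$.

The wrapped density $g_0=v\sum_\gamma\varphi(\cdot-\gamma)$ has positive Fourier coefficients. So, for large $d$,
$$\max g_0=g_0(0)\le2e^{(1+\alpha)d/2}.$$
Also, $g_0(\xi)\ge v\varphi(\xi)\ge1$ when $|\xi|\le r$.

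Let $V$ be uniform with probability $\alpha$, and zero otherwise. Then $g=\alpha+(1-\alpha)g_0$ has $\max g/\min g\le(2/\alpha)e^{(1+\alpha)d/2}$. Since $g\le g_0$ on $\{g_0\ge1\}$ and $\mathbb E|S|^4\le d(d+2)$,
$$\tau\ge(1-\alpha)^2\,\mathbb E\big[|S|^2\mathbf 1\{g_0(\xi)\ge1\}\big]\ge(1-\alpha)^3d$$
for all $d\ge d_0(\alpha)$.

For $n\ge d_0$ and large $\varepsilon$, apply Lemma 3.2 with
$$d=\min\big\{n,\ \lfloor2(\varepsilon-\ln(2/\alpha))/(1+\alpha)\rfloor\big\}.$$
For $n<d_0$, use $\kappa(\varepsilon/n)\to1$. Letting $\alpha\to0$ finishes the proof. ∎

**Remark 3.1.** Independence and unbiasedness are needed only for the accuracy statements. A scalar Kalman LSE is the sum of a term proportional to the current measurement noise and a term independent of that noise. If (12) is normalized by the standard deviation of the first term, its density stays in $[\min\theta,e^\varepsilon\min\theta]$ conditionally on the states and the past. Hence $k$ successive messages preserve $(k\varepsilon,0)$-LDP.

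## 4. Optimality of the Modulo Mechanism

The lower bound has two parts. Lemmas 4.1–4.3 show that $\theta$ carries the most information among Gaussian mixtures whose values vary by a factor of at most $e^\varepsilon$. Lemmas 4.4 and 4.5 show that, for widely separated variances, (2) approximately imposes this restriction on most sensor types.

By Lemma 3.1, the relation $U(\Theta(x))=\Theta'(x)$, for $-\Delta/2\le x\le0$, defines a continuous function $U$ on $[0,\varepsilon]$. It vanishes at both ends and has a unique maximum $u_*=U(s_*)$. Since $U'(\Theta)=\Theta''/\Theta'$, one has $U'>0$ on $(0,s_*)$ and $U'<0$ on $(s_*,\varepsilon)$. For $0\le u<u_*$, let $r_-(u)<r_+(u)$ be the two solutions of $U(r)=u$.

Call $f$ *$k$-regular* if $f=\varphi*f_0$ for a smooth positive function $f_0$ of period $k\Delta$, where $k$ is a positive integer.

We use Sturm's theorem in the following form [20]. If $w$ solves $w_t=\frac12w_{xx}+bw_x+cw$ on a circle, with smooth coefficients, then the number of sign changes of $w(t,\cdot)$ does not increase with $t$.

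**Lemma 4.1 (Sign Changes).** *Let $f$ be $k$-regular. For all $a,c\in\mathbb R$, the function $\ln f-\Theta(\cdot-a)+c$ and its derivative each have at most $2k$ sign changes on $\mathbb R/k\Delta\mathbb Z$.*

**Proof.** By translation, take $a=0$. By the mean value theorem, it suffices to treat the derivative. For $0<t\le1$, put
$$u=\partial_x\ln(\varphi_t*f_0),\qquad v=\partial_x\ln\sum_j\varphi_t(x-j\Delta).$$
Both functions solve Burgers' equation $u_t=\frac12u_{xx}+uu_x$. Their difference $w=u-v$ therefore solves
$$w_t=\tfrac12w_{xx}+uw_x+v_xw.$$
By Sturm's theorem, it is enough to count the zeros of $w$ at one small $t$.

The functions $u$ and $u_x$ stay bounded as $t\to0$. Let $X$ take the value $j\Delta$ with probability proportional to $\varphi_t(x-j\Delta)$. Then
$$v=\frac{\mathbb EX-x}{t},\qquad v_x=\frac{\operatorname{Var}X}{t^2}-\frac1t.\tag{13}$$

On the $k$ arcs where $\operatorname{dist}(x,\Delta\mathbb Z)\le\Delta/4$, the variance is exponentially small in $1/t$. Hence $w_x>0$ there for small $t$.

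At a zero of $w$ on any of the other $k$ arcs, $\mathbb EX=x+O(t)$. Thus $\mathbb EX$ is at least $\Delta/5$ from the lattice, and $\operatorname{Var}X\ge\Delta^2/25$. Hence $w_x<0$ at every such zero for small $t$.

Each of the $2k$ arcs therefore contains at most one zero. ∎

**Lemma 4.2 (Slope Comparison).** *Let $f$ be $k$-regular with $1<f<e^\varepsilon$, and put $\ell=\ln f$. Then $|\ell'|\le U(\ell)$ and $|\ell'|<u_*$. Wherever $\ell'>0$,*
$$U'(r_+(\ell'))\le\ell''/\ell'\le U'(r_-(\ell')).\tag{14}$$

**Proof.** We first recall Kolmogorov's argument. Let $G$ be smooth and $\Delta$-periodic, with one increasing and one decreasing arc per period. Let $g$ be smooth and $k\Delta$-periodic, with $\min G<g<\max G$. Suppose that every $g-G(\cdot-a)$ has at most $2k$ sign changes. If $g(x)=G(y)$, then $g'(x)\le G'(y)$ when $y$ is on an increasing arc, and $g'(x)\ge G'(y)$ when $y$ is on a decreasing arc.

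To see this, translate so that $x=y$. The difference $g-G$ is positive at the minima of $G$ and negative at its maxima, so it changes sign on each of the $2k$ arcs. A violation of the slope inequality would force three sign changes on the arc containing $x$, which is impossible.

By Lemma 4.1, this argument applies to $g=\ell+c$ and $G=\Theta$ for all small $|c|$. Since $\Theta$ is even, it gives $|\ell'|\le U(\ell+c)$. Taking $c=0$ proves the first claim. Varying $c$ proves the second, because $U$ has only one maximizer.

Now Lemmas 3.1 and 4.1 allow the choice $g=\ell'$ and $G=\Theta'$. Let $y_-<y_+$ be the two points of $(-\Delta/2,0)$ where $\Theta'=\ell'(x)>0$. Then $\Theta''(y_+)\le\ell''(x)\le\Theta''(y_-)$. Division by $\ell'(x)$ gives (14). ∎

**Lemma 4.3 (Extremal Inequality).** *Let $f\in\mathcal M_1$ satisfy $1\le f\le e^\varepsilon$. Then $|f'|/f\le U(\ln f)$, and for every bounded interval $I$,*
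$$\int_I\frac{f'^2}{f}\le\kappa(\varepsilon)\int_If+2u_*(e^\varepsilon-1).\tag{15}$$

The choice $f=\theta/\min\theta$ on long intervals shows that $\kappa(\varepsilon)$ cannot be reduced.

**Proof.** *Step 1: one monotone arc.* Suppose first that $f$ is nonconstant and satisfies the assumptions of Lemma 4.2. Let $x_0<x_1$ be consecutive zeros of $f'$. We claim that
$$\int_{x_0}^{x_1}\Big(\frac{f'^2}{f}-\kappa f\Big)\le0.\tag{16}$$
By reflection, assume that $f$ increases on this arc. Use the coordinate $s=\ell(x)-\ell(x_0)$, which ranges over $[0,\varepsilon-d]$ for some $0<d<\varepsilon$. Put $u(s)=\ell'(x)$.

Since $u'(s)=\ell''/\ell'$, (14) gives $\frac{d}{ds}r_\pm(u(s))\le1$. Also, $u$ vanishes at both ends. Integrating from the left end for $r_-$, and from the right end for $r_+$, yields
$$r_-(u(s))\le s,\qquad r_+(u(s))\ge s+d.$$
The difference $r_+-r_-$ decreases continuously from $\varepsilon$ to $0$. So there is $b$ with $0<b<s_*<b+d<\varepsilon$ and $U(b)=U(b+d)$. It follows that
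$$u(s)\le U(s)\quad(s\le b),\qquad u(s)\le U(s+d)\quad(s\ge b).\tag{17}$$

Define the increasing function $h(u)=u-\kappa/u$, and put
$$W(r)=\int_0^re^sh(U(s))\,ds.$$
The integral converges because $\int_0^\varepsilon ds/U=\Delta/2$. The definition of $\kappa$, together with $\int_0^\Delta\theta=1$, gives $W(\varepsilon)=0$. By (17), the integral in (16), divided by $f(x_0)$, is
$$\int_0^{\varepsilon-d}e^sh(u(s))\,ds\le\int_0^be^sh(U)\,ds+e^{-d}\int_{b+d}^{\varepsilon}e^sh(U)\,ds=W(b)-e^{-d}W(b+d).$$

Let $h_0=h(U(b))$. If $h_0\le0$, both integrals in the middle expression are nonpositive. If $h_0>0$, use $h(U)\le h_0$ on $(0,b]$ and $h(U)\ge h_0$ on $[b,b+d]$. These give $W(b)\le h_0e^b$, and then
$$W(b+d)\ge W(b)+h_0e^b(e^d-1)\ge e^dW(b).$$
This proves (16) in both cases.

*Step 2: an arbitrary interval.* The zeros of $f'$ are isolated. They divide $I$ into complete monotone arcs and at most two incomplete arcs. Each incomplete arc contributes at most $\int|\ell'||f'|\le u_*(e^\varepsilon-1)$. Hence (15) holds under the assumptions of Lemma 4.2, the constant case being trivial.

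*Step 3: approximation.* Let $f=\varphi*m$ be as in the statement. The upper bound on $f$ bounds the mass of $m$ on unit intervals, and hence bounds every derivative of $f$.

Put $\chi(y)=(1-|y|/(k\Delta))_+$, whose translates by $k\Delta\mathbb Z$ sum to one. The Lipschitz bound on $\chi$ and the Gaussian tail give
$$|\varphi*(\chi m)(x)-\chi(x)f(x)|\le\frac Ck\,e^{-(|x|-k\Delta)_+}.$$
Thus the $k\Delta$-periodization of $\varphi*(\chi m)$ equals
$$\sum_j\chi(x+jk\Delta)f(x+jk\Delta)+O(1/k),$$
uniformly in $x$. The displayed sum lies in $[1,e^\varepsilon]$ and converges locally uniformly to $f$.

Take a convex combination of this periodization with the constant $(1+e^\varepsilon)/2$, giving the constant weight $k^{-1/2}$. Then convolve with $\varphi_{1/k}$. For large $k$, the result $f_k$ is $k$-regular and satisfies $1<f_k<e^\varepsilon$. Moreover, $f_k\to f$ locally uniformly. The second derivatives are uniformly bounded, so $f_k'\to f'$ locally uniformly as well. Both inequalities pass to the limit. ∎

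Call $\lambda>0$ *admissible* in dimension $n$ if
$$\limsup_{T\to\infty}\ \sup\Big\{\big\langle|\nabla f|^2/f-\lambda f\big\rangle_T:\ f\in\mathcal M_n,\ 1\le f\le e^\varepsilon\Big\}\le0.$$
By Lemma 4.3, $\kappa(\varepsilon)$ is admissible in dimension one.

**Lemma 4.4 (Stability).** *Let $\lambda$ be admissible and $\eta>0$. There are $T$ and $C$ such that, for all $f\in\mathcal M_n$ and $c\ge0$,*
$$\big\langle|\nabla f|^2/f-\lambda f\big\rangle_T\le\eta\int f\varphi+C\int\operatorname{dist}\big(f(t),[c,e^\varepsilon c]\big)\varphi(t)\,dt.\tag{18}$$

**Proof.** Denote the left side by $A(f)$. Choose $T$ so that $A(f)\le\eta/2$ whenever $1\le f\le e^\varepsilon$. Suppose that no $C$ works. By homogeneity, there are $f_k=\varphi*m_k$ and $c_k\ge0$ with $\int f_k\varphi=1$ and
$$A(f_k)>\eta+kd_k,\qquad d_k=\int\operatorname{dist}(f_k,[c_k,e^\varepsilon c_k])\,\varphi.$$
The measures $\varphi_2m_k$ have mass one. Along a subsequence, they converge vaguely to a measure $\varphi_2m$. Put $f=\varphi*m$.

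For $t$ in a compact set, every polynomial multiple of $\varphi(t-y)/\varphi_2(y)$ tends uniformly to zero as $|y|\to\infty$. Hence $f_k\to f$ locally in $C^1$. By the Cauchy–Schwarz inequality,
$$\frac{|\nabla f_k(t)|^2}{f_k(t)}\le\int|t-y|^2\varphi(t-y)\,m_k(dy).$$
The right side is bounded on $Q_T$, and it tends uniformly to zero there if $m=0$. Since $A(f_k)>\eta+kd_k$, we conclude that $m\ne0$ and $d_k\to0$. Thus $f>0$ and $A(f)=\lim A(f_k)\ge\eta$.

Finally, $c_k\le1+d_k$, so a further subsequence has $c_k\to c\le1$. Fatou's lemma and continuity give $c\le f\le e^\varepsilon c$ everywhere. Therefore $c>0$ and $A(f)\le c\eta/2$, a contradiction. ∎

Condition (2) compares sensors at one state, whereas admissibility concerns variation across states. The link is that the message distribution of an inaccurate sensor barely changes over the error scale of an accurate one.

**Lemma 4.5 (Separated Accuracies).** *If $\lambda$ is admissible in dimension $n$, then $\lim_{\delta\downarrow0}\Pi_n(\varepsilon,\delta)\ge n/\lambda$.*

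**Proof.** The limit exists by monotonicity. Fix $\eta>0$, and take $T$ and $C$ from Lemma 4.4. For integers $K,\rho\ge2$, form a configuration with $K$ classes. Class $j$ consists of $\rho^{2j}$ copies of $\sigma_j^2I$, where $\sigma_j=\rho^{j-K-1}$. The classes carry equal information, and $D=n/(K\rho^{2K+2})$.

Take any mechanisms satisfying (2), and select one sensor from each class. Write $p_j$ and $J_j$ for their densities and information matrices. For $j<K$, define
$$\underline p_j=\min_{i>j}p_i,\qquad\overline p_j=\max_{i>j}p_i,\qquad E_j(x)=\int\operatorname{dist}\big(p_j,[\underline p_j,\overline p_j]\big)\,d\nu.$$
One has $E_j\le\int|p_j-p_K|\,d\nu\le2$ at every $x\in\mathbb R^n$.

For $x\in Q_1$, (2) says that $\int(p_i-e^\varepsilon p_l)_+d\nu\le\delta$ for all $i,l$. Consequently, for any nonempty subfamily of the selected densities,
$$\int(\max p_i-e^\varepsilon\min p_i)_+\,d\nu\le K^2\delta.\tag{19}$$
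The integrand of $E_j$ is the increase in the range of the family when $p_j$ is added to $p_{j+1},\dots,p_K$. These increases sum to $\max_ip_i-\min_ip_i$. Hence
$$\sum_{j<K}E_j(x)\le e^\varepsilon+K^2\delta\qquad(x\in Q_1).\tag{20}$$

A Markov kernel contracts the $L^1$ distance. Comparing the Gaussian inputs therefore gives
$$\sum_{i>j}\int|p_i(x+\sigma_jt,z)-p_i(x,z)|\,\nu(dz)\le\sum_{i>j}\frac{\sigma_j|t|}{\sigma_i}\le\frac{2|t|}\rho.$$
Together with (19), this shows that, for $x\in Q_1$,
$$\int\operatorname{dist}\big(p_j(x+\sigma_jt,z),[\underline p_j(x,z),e^\varepsilon\underline p_j(x,z)]\big)\,\nu(dz)\le E_j(x+\sigma_jt)+\frac{2|t|}\rho+K^2\delta.$$
By (3), Lemma 4.4 applies to $f(t)=p_j(x+\sigma_jt,z)$ and $c=\underline p_j(x,z)$. Integrating (18) over $z$ yields
$$\sigma_j^2\big\langle\operatorname{tr}J_j(x+\sigma_j\,\cdot)\big\rangle_T\le\lambda+\eta+C\Big[\int E_j(x+\sigma_jt)\varphi(t)\,dt+\frac{2\sqrt n}\rho+K^2\delta\Big].$$

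Now integrate against $\pi(x)$. The shifts can be removed at a cost $O(1/\rho)$, because $\sigma_j^2\operatorname{tr}J_j\le n$, $E_j\le2$ and
$$\|\pi(\cdot-\sigma_jt)-\pi\|_1\le\|\nabla\pi\|_1\,|t|/\rho.$$
Sum over $j<K$ using (20), and bound the term $j=K$ by $n$. This gives
$$\frac1K\sum_{j=1}^K\sigma_j^2\int\pi\operatorname{tr}J_j\le\lambda':=\lambda+\eta+\frac{n+Ce^\varepsilon}K+2CK^2\delta+\frac{C'}\rho,$$
where $C'$ depends only on $n$, $T$, $C$ and $\pi$.

Averaging over all selections of one sensor per class gives
$$\sum_a\int\pi\operatorname{tr}J_a\le NK\rho^{2K+2}\lambda'=Nn\lambda'/D.$$
This holds for all mechanisms satisfying (2), so (4) implies $\Pi_n(\varepsilon,\delta)\ge n/\lambda'$. Let $\delta\to0$, then $\rho,K\to\infty$, and finally $\eta\to0$. ∎

**Theorem 4.1 (One-Dimensional Price).** *For every $\varepsilon>0$,*
$$\boxed{\ \Pi_1(\varepsilon)=\lim_{\delta\downarrow0}\Pi_1(\varepsilon,\delta)=\frac1{\kappa(\varepsilon)}\ }$$
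*where $\kappa$ is given by (7) and (8). This price is achieved without injected randomness.*

**Proof.** Theorem 3.1 gives $\Pi_1(\varepsilon,\delta)\le\Pi_1(\varepsilon)\le1/\kappa$. Lemmas 4.3 and 4.5 give the reverse inequality in the limit $\delta\downarrow0$. ∎

The modulo mechanism also hides the state. For that requirement, it is optimal for each configuration separately.

**Corollary 4.1 (Privacy of the State).** *Let $n=1$ and let the state range over $[-B,B]$. Replace (2) by the condition $\mu_{a,x}\le e^\varepsilon\mu_{a,x'}$ for all $a$ and all $x,x'\in\mathbb R$. Then every configuration satisfies*
$$\lim_{B\to\infty}\limsup_{N\to\infty}\frac{NR_N}D=\frac1{\kappa(\varepsilon)}.$$

**Proof.** The density bounds in Lemma 3.2 hold for all real states. Rescaling the state by $B$ therefore gives the upper bound.

Conversely, apply the condition at rational states and use continuity. For almost every $z$, the function $p_a(\cdot,z)$ then takes values in some interval $[c(z),e^\varepsilon c(z)]$, and $\int c\,d\nu\le1$. By (3) and (15), every bounded interval $I$ satisfies
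$$P_a\int_IJ_a\le\kappa|I|+2u_*(e^\varepsilon-1)\sqrt{P_a}.$$
Take $\pi$ unimodal, and put $\pi_B(x)=\pi(x/B)/B$. Integrating over the superlevel intervals of $\pi_B$ gives $P_a\int\pi_BJ_a\le\kappa+O(1/B)$. Apply (4) with the prior $\pi_B$. ∎

**Theorem 4.2 (High-Dimensional Price).** *For all $n$ and $\varepsilon>0$, one has $u_*^2\le2\varepsilon$ and*
$$\max\{1,\ n/u_*^2\}\le\Pi_n(\varepsilon)\le n/\kappa(\varepsilon).\tag{21}$$
*Furthermore,*
$$\Pi_n(\varepsilon)\sim\frac{4n}{\varepsilon^2\ln(1/\varepsilon)}\quad\text{as }\varepsilon\to0,\text{ for fixed }n,\tag{22}$$
$$\Pi_n(\varepsilon)\sim\max\Big\{1,\frac n{2\varepsilon}\Big\}\quad\text{as }\varepsilon\to\infty,\text{ uniformly in }n.\tag{23}$$

**Proof.** All upper bounds follow from Corollary 3.1 and Lemma 3.1. The bound $\Pi_n\ge1$ follows from (4) with $P_1=I$ and $L=1$.

Let $f=\varphi*m\in\mathcal M_n$ satisfy $1\le f\le e^\varepsilon$. Its restriction to any line belongs to $\mathcal M_1$. Lemma 4.3 therefore gives
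$$|\nabla f|/f\le U(\ln f)\le u_*.\tag{24}$$
Thus $u_*^2$ is admissible, and Lemma 4.5 proves (21).

By (13), $\Theta''\ge-1$. At a point $y$ where $\Theta'(y)=u_*$, it follows that
$$\varepsilon\ge\Theta(y+u_*)-\Theta(y)\ge u_*^2/2,$$
which is a case of Hamilton's gradient estimate [21]. This proves (23).

For (22), fix $0<\eta<1$ and let $\varepsilon\le1$. By (8) and (9),
$$\Theta=2q(1+\cos\omega x)+O(q^2),\qquad\Theta'=-2q\omega\sin\omega x+O(q^2\omega),\qquad\kappa=2q^2\omega^2(1+O(q^2)).$$
Hence $U(s)^2+\omega^2(s-2q)^2=(2+O(q))\kappa$, uniformly in $s$. With $F=f-e^{2q}$, (24) gives
$$|\nabla f|^2+\omega^2F^2\le(2+O(q))\kappa.\tag{25}$$

Let $m'$ be the restriction of the signed measure $m-e^{2q}dy$ to $Q_T$, where $T\ge1$, and put $F_t=\varphi_t*m'$. The total variation of $m'$ on unit cubes is bounded in terms of $n$. Therefore
$$\|F_\eta\|_2^2\le\|F_\eta\|_\infty\|F_\eta\|_1\le C_{n,\eta}(2T)^n.$$
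Also, $F_1-\mathbf 1_{Q_T}F$ and $\nabla F_1-\mathbf 1_{Q_T}\nabla f$ are $O(e^{-\operatorname{dist}(x,\partial Q_T)})$. Their squared $L^2$ norms are thus $O(T^{n-1})$, uniformly in $f$.

Put $\Omega^2=\omega^2(1+\eta)/(1-\eta)$. The Fourier transforms satisfy $|\widehat F_1(\zeta)|^2=e^{-(1-\eta)|\zeta|^2}|\widehat F_\eta(\zeta)|^2$. For small $\varepsilon$, splitting Plancherel's identity at $|\zeta|=\Omega$ gives
$$\|\nabla F_1\|_2^2\le\Omega^2\|F_1\|_2^2+\Omega^2q^{2+2\eta}\|F_\eta\|_2^2.$$
Consequently,
$$\langle|\nabla f|^2\rangle_T\le\Omega^2\langle F^2\rangle_T+C_{n,\eta}\Omega^2q^{2+2\eta}+o_T(1),$$
where $o_T(1)\to0$ as $T\to\infty$, uniformly in $f$. The middle term is $o(\kappa)$ as $\varepsilon\to0$. Eliminating $\langle F^2\rangle_T$ by (25) yields
$$\langle|\nabla f|^2\rangle_T\le(1+\eta+o(1))\kappa+o_T(1).$$
Since $f\ge1$, the number $(1+2\eta)\kappa$ is admissible for all small $\varepsilon$. Lemma 4.5, followed by $\eta\to0$, proves (22). ∎

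## 5. Numerical Results

The values below are evaluations of the preceding formulas.

### 5.1 One-Dimensional Case

The last column is the reciprocal of (1), which bounds the loss factor of classical LDP mechanisms from below for $\varepsilon\le1.04$.

| $\varepsilon$ | Period $\Delta$ | $\kappa(\varepsilon)$ | Price $\Pi_1(\varepsilon)$ | Classical LDP |
|---|---|---|---|---|
| 0.1 | 2.313 | 0.00921 | 108.5 | 629 |
| 0.5 | 3.066 | 0.128 | 7.82 | 26.2 |
| 0.8 | 3.450 | 0.249 | 4.01 | 10.9 |
| 1.0 | 3.678 | 0.331 | 3.02 | 7.36 |
| 2.0 | 4.642 | 0.668 | 1.50 | – |

At the budget $\varepsilon=0.8$ used in [1], a sensor reduces its LSE modulo $3.45$ standard deviations and retains a quarter of its information, with $\delta=0$. Classical LDP also protects the realized estimation error. The ratio of the last two columns, which reflects this extra protection, grows like $\frac\pi2\ln(1/\varepsilon)$ as $\varepsilon\to0$.

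### 5.2 High-Dimensional Case

For $n=2$ and $\varepsilon=0.9$, as in the tracking example of [1], one finds $\kappa\approx0.290$ and $u_*^2\approx0.662$. Then (21) gives $3.0\le\Pi_2(0.9)\le6.9$.

These prices are worst cases over configurations. For nearly identical sensors and $\delta>0$, sending the LSEs unchanged can already satisfy (2), as observed in [1].

## 6. Conclusion

For large networks of independent scalar sensors, the worst-case price of pure LDP between sensors is exactly $1/\kappa(\varepsilon)$. It is achieved by a modulo operation that relies only on intrinsic randomness, whereas additive Gaussian mechanisms have infinite price. For vector systems, the price was determined asymptotically for small and large budgets. Its exact value for fixed $\delta>0$, or for $n\ge2$ at intermediate budgets, remains open, as does optimal fusion with correlated errors or feedback.
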